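# Efficiency bounds for the best deterministic sweep of a Gibbs sampler

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose we may choose the sweep of a Gibbs sampler knowing both the target distribution and the function to be averaged. How close can the empirical estimator be brought to the information bound of Greenwood, McKeague and Wefelmeyer (1998)? We consider square-integrable functions, and targets with $k$ components whose random sweep sampler has a spectral gap. If each component is updated once per period, the ratio of the asymptotic variance under the best order to the bound has supremum exactly $(k+1)/3$. The supremum is approached by a sum of squares under an exchangeable normal distribution. If up to $m$ additional updates per period are allowed, $1\le m\le k$, the supremum is $k/m$ up to absolute constant factors. Thus a periodic sweep within a dimension-free factor of the bound can be guaranteed if and only if the number of additional updates allowed is at least proportional to $k$.

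## 1 Introduction

Let $X^0,X^1,\dots$ be the output of a Gibbs sampler for a distribution $\pi$ with $k$ components, recorded after every single update. An expectation $\pi f$ is usually estimated by $E_nf=\frac1n\sum_{i=1}^nf(X^i)$. Greenwood, McKeague and Wefelmeyer (1998) determined the information bound $B$ for this problem under deterministic sweep and found that it is the same for all update orders. They proved that $E_nf$ attains the bound when $k=2$, and that its asymptotic variance under random sweep is at most $2B$. Their simulations led them to conjecture that $E_nf$ is always nearly efficient under deterministic sweep, although they could not rule out a badly chosen order.

Andrieu (2016) extended the two-component comparison with random sweep to reversible updates. For larger $k$, most later work concerns speed of convergence. Roberts and Rosenthal (2016) and He, De Sa, Mitliagkas and Ré (2016) gave targets for which deterministic sweeps mix much more slowly than random sweep. For spectral gaps the largest possible factor is of order $k^2$; see Gaitonde and Mossel (2024) and Kwon (2026). Kwon, Jones and Qin (2026) bound differences of asymptotic variances in terms of spectral gaps.

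A spectral gap describes the function that is worst for a given sweep, and this function changes with the sweep. In estimation, $f$ is given first. The results above therefore leave open a weak form of the conjecture: that for each $\pi$ and $f$, *some* order is nearly efficient. We show that this form is also false, and we determine how much longer the period must be to repair it up to a constant.

Call the ratio of the asymptotic variance of $E_nf$ to $B$ the *loss*. For $f\in L_2(\pi)$, and targets whose random sweep sampler has a spectral gap, we prove the following.

- The best of the $k!$ orders has loss at most $(k+1)/3$.
- This constant cannot be lowered. For an exchangeable normal target and a sum of squares, the losses of all orders approach it simultaneously.
- Among periodic sweeps of length at most $k+m$, with $1\le m\le k$, the worst-case loss of the best sweep is of order $k/m$.
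- If two independent random orders are drawn once and then used alternately, the expected loss is bounded by an absolute constant. If the second order is the reverse of the first, there is no such bound.

Our extremal target is a familiar one. Roberts and Sahu (1997) showed that random sweep can converge faster for exchangeable normal variables with negative correlation. The same precision matrix is a hard case for cyclic coordinate descent; see Lee and Wright (2019) and Sun and Ye (2021). The point here is that one function makes this target exactly extremal for all orders. Our upper bounds find a good sweep by averaging over sweeps, a device used by Oswald and Zhou (2017) for Gauss–Seidel iterations.

Section 2 fixes notation. Section 3 treats sweeps without repetition, and Section 4 treats longer sweeps. Section 5 discusses the results, and Section 6 contains the proofs.

## 2 Preliminaries

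Let $k\ge2$. Write $H$ for the space of centered functions in $L_2(\pi)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The Gibbs update $Q_j$ of component $j$ acts on $H$ as the orthogonal projection onto the functions not depending on $x_j$. Put
$$P_j=I-Q_j,\qquad Q=\frac1k\sum_{j=1}^kQ_j .$$

We call $(\pi,f)$ *admissible* if $\|Q\|<1$ on $H$ and $f\in L_2(\pi)$ is not a.s. constant. Every nondegenerate normal distribution satisfies $\|Q\|<1$; see Amit (1996). We center $f$ and write $\sigma_f^2=\|f\|^2$.

With $g=(I-Q)^{-1}f$, we have
$$f=\frac1k\sum_{j=1}^kP_jg,\qquad B:=\langle f,g\rangle=\frac1k\sum_{j=1}^k\|P_jg\|^2\ge\sigma_f^2. \tag{2.1}$$
By Theorem 1 of Greenwood et al. (1998), $B$ is the variance bound for regular estimators of $\pi f$ under any fixed order, provided the sampler is positive Harris recurrent. Our proofs use only (2.1). Under random sweep, $E_nf$ has asymptotic variance $\sigma_{(r)}^2=2B-\sigma_f^2$, which lies between $B$ and $2B$.

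A *sweep* of length $L$ is a word $W=(j_1,\dots,j_L)$ containing every index $1,\dots,k$. It is extended periodically, and $X^t$ is obtained from $X^{t-1}$ by the update $Q_{j_t}$. An *order* is a sweep of length $k$. For $X^0\sim\pi$, let
$$\sigma_W^2=\lim_{n\to\infty}n\operatorname{Var}(E_nf).$$
We use the same benchmark $B$ for sweeps of all lengths, and study
$$R(k,m)=\sup_{(\pi,f)\text{ admissible}}\ \min_{W:\,L\le k+m}\ \frac{\sigma_W^2}{B}.$$

The following lemma expresses $\sigma_W^2$ through the solution of the periodic Poisson equation, a standard tool; compare Berg, Zhu and Clayton (2019).

**Lemma 1.** *Let $(\pi,f)$ be admissible and $W$ a sweep. The series $w_t=\sum_{s\ge0}Q_{j_t}\cdots Q_{j_{t+s}}f$ converge in $H$. With $d_t=w_{t+1}-w_t$,*
$$P_{j_t}w_t=0,\qquad Q_{j_t}(f+d_t)=0, \tag{2.2}$$
$$\sigma_W^2-\sigma_f^2=\frac2L\sum_{t=1}^L\langle f,w_t\rangle=\frac1L\sum_{t=1}^L\|d_t\|^2. \tag{2.3}$$

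## 3 Sweeps without repetition

In this section we calculate $R(k,0)$. We describe the example for a block of components, since Section 4 needs several blocks.

Let $A\subset\{1,\dots,k\}$ have $s\ge2$ elements, and put $S=\sum_{j\in A}x_j$. For $\lambda>0$, let $\pi$ be a nondegenerate normal distribution under which $x_A=(x_j)_{j\in A}$ is independent of the other components and has density proportional to
$$\exp\Big(-\frac12\sum_{j\in A}x_j^2-\frac\lambda2S^2\Big). \tag{3.1}$$
The components in $A$ are exchangeable, and their correlation tends to its lower limit $-1/(s-1)$ as $\lambda\to\infty$. The function to be averaged is the centered sum of squares
$$f_A(x)=\sum_{j\in A}(x_j-S/s)^2-(s-1). \tag{3.2}$$

**Proposition 1.** *For the target (3.1) and the function (3.2),*
$$B\le k(s-1)(\lambda+2).$$
*Let $W$ be a sweep of length $L$. Suppose that deleting the indices outside $A$ leaves either a permutation of $A$, or a permutation of $A$ followed by its reverse. Then*
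$$\liminf_{\lambda\to\infty}\lambda^{-1}\sigma_W^2\ge L\,\frac{s^2-1}{3}.$$

The next theorem shows that no admissible pair is worse for the best order.

**Theorem 1.** *(a) For every admissible pair, the average of $\sigma_W^2$ over the $k!$ orders is at most*
$$\sigma_f^2+\frac{k+1}{3}\,(B-\sigma_f^2).$$

*(b) For (3.1) and (3.2) with $A=\{1,\dots,k\}$, every order satisfies $\sigma_W^2/B\to(k+1)/3$ as $\lambda\to\infty$.*

*Consequently,*
$$R(k,0)=\frac{k+1}{3}.$$

## 4 Sweeps with repetition

We now allow $m$ additional updates per period. They may be placed anywhere and may concern any components.

**Theorem 2.** *For $1\le m\le k$,*
$$\frac{k}{12m}\le R(k,m)\le6000\,\frac km .$$

The lower bound uses independent copies of the example in Section 3. The upper bound comes from the first of the following two constructions. In each, the sweep is drawn once and then kept for the whole run.

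**Scheme (a).** Fix $0<\varepsilon\le1$. List every index once, and list it a second time with probability $\varepsilon$, independently of the other indices. Arrange the list in uniformly random order.

**Scheme (b).** Concatenate two independent uniformly random orders, and set $\varepsilon=1$.

**Theorem 3.** *Let $(\pi,f)$ be admissible. Under either scheme, the expectation over the choice of sweep satisfies*
$$\mathbb E\,\sigma_W^2\le3000\,B/\varepsilon .$$

The constant depends neither on $k$ nor on the size of the spectral gap.

## 5 Discussion

**Efficiency of the empirical estimator.** The exchangeable normal family is the first simulation example of Greenwood et al. (1998), who found $E_nf$ nearly efficient for a threshold indicator. Theorem 1 shows that this family also contains the worst case for the best order. With $k=20$, one of their dimensions, the efficiency for the sum of squares tends to $1/7$ under every order as the correlation approaches its lower limit.

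The proof explains why. For large $\lambda$, the slowest Fourier modes of $(x_j-S/k)_j$ along the update order rotate much faster than they decay. The sum of squares is unaffected by the rotation. It is also the same in every orthonormal basis, so relabeling the components does not help.

**Comparison with random sweep.** We have $\sigma_{(r)}^2=\sigma_f^2+2(B-\sigma_f^2)$. For $k\le5$, Theorem 1(a) therefore gives, for every admissible pair, an order at least as good as random sweep. For every $k\ge6$, Theorem 1(b) gives a pair for which all orders are strictly worse.

**Forward and backward passes.** A common way to make the sampler reversible is to follow an order by its reverse. By Proposition 1, every such sweep has limiting loss at least $2(k+1)/3$ in the example of Theorem 1(b). Scheme (b) has the same length and the same update frequencies, but bounded expected loss.

**Scope.** Theorem 2 gives the order of $R(k,m)$, not its exact value. Its constants are not optimized, and its upper bound improves on $(k+1)/3$ only for large $m$. Theorem 3 applies to each fixed pair $(\pi,f)$. It does not assert that one realized sweep is good for all pairs.

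## 6 Proofs

**Proof of Lemma 1.** Let $(i_1,\dots,i_L)$ contain every index, and let $h_0\in H$ have norm one. Put $h_t=Q_{i_t}h_{t-1}$ and
$$\eta=1-\|h_L\|^2=\sum_{t=1}^L\|h_t-h_{t-1}\|^2.$$
Then $\|P_{i_t}h_0\|^2\le\|h_0-h_t\|^2\le L\eta$. Averaging over the $k$ indices gives $1-\|Q\|\le L\eta$. Hence products over a full period have norm less than one, and the series converge geometrically.

The covariance of $f(X^{t-1})$ and $f(X^{t+s})$ is $\langle f,Q_{j_t}\cdots Q_{j_{t+s}}f\rangle$, which gives the first equality in (2.3). The recursion $w_t=Q_{j_t}(f+w_{t+1})$ gives (2.2). It follows that
$$2\langle f,w_t\rangle=-2\langle d_t,w_t\rangle=\|d_t\|^2+\|w_t\|^2-\|w_{t+1}\|^2 .$$
Summing over a period gives the second equality. ∎

**Proof of Proposition 1.** Let $\mathcal C=\{u\in\mathbb R^A:\sum_ju_j=0\}$, and put $z_j=x_j-S/s$. The vector $z$ is standard normal on $\mathcal C$ and independent of $S$.

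For $j\in A$ define
$$\beta_j=z_j(x_j+\lambda S)-(1-1/s).$$
Integration by parts in $x_j$ gives $Q_j\beta_j=0$, and we have $\sum_{j\in A}\beta_j=f_A$. The normal variables $z_j$ and $x_j+\lambda S$ have variances $1-1/s$ and $1+\lambda$, and covariance $1-1/s$. Thus $\|\beta_j\|^2\le(1-1/s)(\lambda+2)$. By (2.1),
$$B=\sum_{j\in A}\langle\beta_j,P_jg\rangle\le\big((s-1)(\lambda+2)\big)^{1/2}(kB)^{1/2},$$
which proves the first assertion.

For the second, put $\delta=1/(1+\lambda)$, and let $\bar e_i$ be the projection of the unit vector $e_i$ onto $\mathcal C$. The linear functions of $x_A$ not depending on $x_j$ are
$$\ell_{j,u}=u\cdot z-u_jS=\sum_{i\in A}(u_i-u_j)x_i,\qquad u\in\mathcal C.$$
For $i\in A$ we have $Q_ix_i=x_i-\delta(x_i+\lambda S)$. Comparing coefficients of $z$ gives
$$Q_i(u\cdot z)=\ell_{i,\;u-\delta u_i\bar e_i},\qquad Q_i\ell_{j,u}=\ell_{i,\;u-\delta(u_i-u_j)\bar e_i}. \tag{6.1}$$
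Updates outside $A$ leave these functions unchanged.

Let $(i_1,\dots,i_p)$ be the subword of $W$ formed by the indices in $A$, and put $i_{p+1}=i_1$. Define an operator on $\mathcal C$ by
$$Ku=\sum_{q=1}^p(u_{i_q}-u_{i_{q+1}})e_{i_q}.$$
The coefficients sum to zero, so $e_{i_q}$ may be replaced by $\bar e_{i_q}$. By (6.1), the product $Q_{i_1}\cdots Q_{i_p}$ maps $\ell_{i_1,u}$ to $\ell_{i_1,u'}$, where
$$u'=(I-\delta K+O(\delta^2))u.$$

Define $C_{a,n}$ on $\mathcal C$ by
$$v\cdot C_{a,n}u=\operatorname{Cov}\big(v\cdot z(X^a),\,u\cdot z(X^{a+n})\big).$$
We have $\langle v\cdot z,\ell_{j,u}\rangle=v\cdot u$. The boundedly many updates at the two ends of the time interval contribute factors $I+O(\delta)$. Hence, for each $\tau>0$,
$$C_{a,\lceil\tau L/\delta\rceil}\to e^{-\tau K}\qquad\text{as }\delta\to0 .$$

The chain started from $\pi$ is a Gaussian process. The covariance of $f_A(X^a)$ and $f_A(X^{a+n})$ is therefore $2\|C_{a,n}\|_{\rm HS}^2$, in terms of the Hilbert–Schmidt norm. This gives
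$$\delta\sigma_W^2\ge4\sum_{a=0}^{L-1}\int_0^\infty\|C_{a,\lceil\tau L/\delta\rceil}\|_{\rm HS}^2\,d\tau .$$
By Fatou's lemma,
$$\liminf_{\delta\to0}\delta\sigma_W^2\ge4L\int_0^\infty\|e^{-\tau K}\|_{\rm HS}^2\,d\tau. \tag{6.2}$$

For a permutation of $A$, the operator $K$ is the identity minus a cyclic shift. It is normal, with eigenvalues $1-\omega$, where $\omega\ne1$ runs through the $s$-th roots of unity. The integral in (6.2) equals
$$\sum_\omega|1-\omega|^{-2}=\frac{s^2-1}{12}.$$
For a permutation followed by its reverse, $K$ is the Laplacian of a path with $s$ vertices. The effective resistance between vertices $i<j$ is $j-i$, so the integral equals
$$\frac12\operatorname{tr}K^{-1}=\frac1{2s}\sum_{1\le i<j\le s}(j-i)=\frac{s^2-1}{12}.$$
Since $\lambda\delta\to1$, the assertion follows in both cases. ∎

**Proof of Theorem 1.** Put $c_j=P_jg-f$ and $\gamma=B-\sigma_f^2$. By (2.1),
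$$\sum_jc_j=0,\qquad\frac1k\sum_j\|c_j\|^2=\gamma. \tag{6.3}$$
For an order $W$, the partial sums $D_t=c_{j_1}+\dots+c_{j_t}$ are periodic. Let $\bar D$ be their average over a period.

By (2.2), $\langle f,w_t\rangle=-\langle D_t-D_{t-1},w_t\rangle$. Relation (2.3) and summation by parts give
$$\frac12\sum_{t=1}^k\|d_t\|^2=\sum_{t=1}^k\langle D_t-\bar D,d_t\rangle .$$
By the Schwarz inequality,
$$\sigma_W^2-\sigma_f^2\le\frac4k\sum_{t=1}^k\|D_t-\bar D\|^2=\frac2{k^2}\sum_{t=1}^k\sum_{q=1}^{k-1}\|D_{t+q}-D_t\|^2 .$$
For a uniformly random order, (6.3) shows that the vectors $c_j$ in two different positions have expected inner product $-\gamma/(k-1)$. Thus
$$\mathbb E\|D_{t+q}-D_t\|^2=\frac{q(k-q)}{k-1}\,\gamma.$$
Since $\sum_{q=1}^{k-1}q(k-q)=k(k^2-1)/6$, part (a) follows. The bound in (a) is at most $(k+1)B/3$.

In (b), all orders have the same variance by symmetry, so (a) gives $\sigma_W^2/B\le(k+1)/3$. Proposition 1 with $s=L=k$ gives the matching lower limit. ∎

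**Proof of Theorem 2.** Suppose first that $m\le k/4$. Choose $2m$ disjoint blocks of size $s=\lfloor k/(2m)\rfloor\ge2$. Let the blocks be independent with density (3.1), and let any remaining components be independent standard normal. Take $f=\sum_Af_A$.

The centered functions of different blocks form orthogonal subspaces, each invariant under all $Q_j$. Hence $B$ and $\sigma_W^2$ are sums of the contributions of the blocks.

A sweep of length at most $k+m$ repeats at most $m$ indices. At least $m$ blocks therefore contain no repeated index, and Proposition 1 gives
$$\liminf_{\lambda\to\infty}\frac{\sigma_W^2}{B}\ge\frac{mL(s^2-1)/3}{2mk(s-1)}\ge\frac{s+1}{6}\ge\frac{k}{12m}.$$
There are finitely many such sweeps, so the same bound holds for their minimum.

For $m>k/4$ it suffices to show $R(k,m)\ge1$. Take independent standard normal components and $f=\sum_jx_j$, so that $B=k^2$. For each of the $L$ updates in a period, consider the waiting time until the same component is next updated. These times have mean $k$ and mean square $\sigma_W^2$. Hence $\sigma_W^2\ge B$.

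For the upper bound, use Theorem 3 with scheme (a) and $\varepsilon=m/k$. Then $L-k$ is binomial with mean $m$. An integer mean of a binomial distribution is also a median (Kaas and Buhrman, 1980). Thus $L\le k+m$ with probability at least $1/2$, and some such sweep has $\sigma_W^2\le6000\,kB/m$. ∎

The proof of Theorem 3 uses a norm that discounts high-order dependence on the random choices defining the sweep. It is built from the Hoeffding (1948) decomposition and the usual noise operator; see Efron and Stein (1981) and O'Donnell (2014, Chapter 8).

Let $U=(U_1,\dots,U_k)$ have independent coordinates. Form $\tilde U$ by keeping each coordinate with probability $1/4$ and otherwise replacing it by an independent copy, independently across coordinates. The pair $(U,\tilde U)$ is exchangeable. For bounded $H$-valued functions $Y,Z$ of $U$, put
$$[Y,Z]=\mathbb E\langle Y(U),Z(\tilde U)\rangle,\qquad[Y]=[Y,Y]^{1/2}.$$

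Let $U_i'$ be a further independent copy of $U_i$. Write $\nabla_iY$ for $Y$ minus its value with $U_i'$ in place of $U_i$. A subscript on a bracket means that the variables with that index are held fixed, and the bracket is formed in the remaining variables. Thus $[\nabla_iY,\nabla_iZ]_i$ is a function of $(U_i,U_i')$. Integration over $U_j$ alone is denoted by $\mathbb E_j$.

**Lemma 2.** *The bracket is an inner product. It satisfies $\|\mathbb EY\|^2\le[Y]^2\le\mathbb E\|Y\|^2$ and $[P_jY]\le[Y]$, and*
$$\sum_i\mathbb E\big|[\nabla_iY,\nabla_iZ]_i\big|\le4\,(\mathbb E\|Y\|^2)^{1/2}\,[Z]. \tag{6.4}$$

**Proof.** Write $Y=\sum_\Gamma Y_\Gamma$ for the Hoeffding decomposition. Here $Y_\Gamma$ depends only on $(U_i)_{i\in\Gamma}$ and has mean zero in each of these variables. Then
$$[Y,Z]=\sum_\Gamma4^{-|\Gamma|}\,\mathbb E\langle Y_\Gamma,Z_\Gamma\rangle,$$
which gives all assertions except (6.4).

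For fixed $(U_i,U_i')$ and $i\in\Gamma$, the Hoeffding component of $\nabla_iY$ indexed by $\Gamma\setminus\{i\}$ is $\nabla_iY_\Gamma$. Moreover, $\mathbb E\|\nabla_iY_\Gamma\|^2=2\mathbb E\|Y_\Gamma\|^2$. The left side of (6.4) is therefore at most
$$2\sum_\Gamma|\Gamma|\,4^{1-|\Gamma|}\,(\mathbb E\|Y_\Gamma\|^2)^{1/2}(\mathbb E\|Z_\Gamma\|^2)^{1/2}.$$
Now use $n4^{1-n}\le2\cdot2^{-n}$ for integers $n\ge1$, and the Schwarz inequality. ∎

**Proof of Theorem 3.** We generate the sweep on a circle of length one. Let $U_j=(\theta_{j1},\theta_{j2},\xi_j)$, with all variables independent.

- In scheme (a), the times $\theta_{jb}$ are uniform on $[0,1)$, and $\xi_j$ is Bernoulli with mean $\varepsilon$.
- In scheme (b), $\theta_{j1}$ is uniform on $[0,\frac12)$, $\theta_{j2}$ is uniform on $[\frac12,1)$, and $\xi_j=1$.

Component $j$ is visited at time $\theta_{j1}$, and also at $\theta_{j2}$ if $\xi_j=1$. Reading the visits in order gives $W$. Ties have probability zero and are ignored. In both schemes,
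$$\frac12\sum_{b=1}^2\mathbb E\,\psi(\theta_{jb})=\int_0^1\psi(t)\,dt\qquad\text{for bounded measurable }\psi. \tag{6.5}$$

Let $w(t)$ be the vector of Lemma 1 attached to the first visit at or after $t$, read cyclically. This is a left-continuous step function. Write $d_{jb}=w(\theta_{jb}+)-w(\theta_{jb})$, which is zero if the visit does not take place. Put $V=\mathbb E\sigma_W^2-\sigma_f^2$. Since $L\le2k$, relation (2.3) gives
$$\frac1{2k}\sum_{j,b}\mathbb E\|d_{jb}\|^2\le V. \tag{6.6}$$

Let $\bar w=\int_0^1w(t)\,dt$ and $y(t)=w(t)-\bar w$. Define
$$M_i=\sup_t\,[\nabla_iy(t)]_i^2,\qquad T_i=\mathbb EM_i,\qquad T=\frac1k\sum_iT_i .$$
These quantities are finite because only finitely many sweeps can occur. We shall bound $V$ in terms of $T$, and then $T$ in terms of $V$.

For fixed $t$, put $y_j(t)=\mathbb E_jy(t)$ and $r_j(t)=y(t)-y_j(t)$, so that
$$w(t)=\bar w+y_j(t)+r_j(t). \tag{6.7}$$
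The function $y_j(\cdot)$ does not depend on $U_j$ and integrates to zero over the circle. Since $r_j(t)$ is the average of $\nabla_jy(t)$ over $U_j'$, Jensen's inequality gives
$$\mathbb E\sup_t\,[r_j(t)]_j^2\le T_j. \tag{6.8}$$

*Step 1: bounding $V$ by $T$.* Put $v_j=\mathbb Ew(\theta_{j1})$ in scheme (a), and $v_j=\frac12\sum_b\mathbb Ew(\theta_{jb})$ in scheme (b). Then $P_jv_j=0$ by (2.2). The middle term of (6.7) contributes nothing to $v_j$. Hence (6.8) and Lemma 2 give
$$\|v_j-\mathbb E\bar w\|^2\le T_j .$$

In scheme (a), condition on the $\xi_j$ and on the cyclic order of the visits. This determines the value of $w$ on each of the $L$ arcs between visits, and each arc has conditional mean length $1/L$. By (2.3) and (2.1),
$$V=2\langle f,\mathbb E\bar w\rangle=\frac2k\sum_j\langle P_jg,\ \mathbb E\bar w-v_j\rangle .$$
In scheme (b), (2.3) and (6.3) give
$$V=\frac2k\sum_j\langle f,v_j\rangle=\frac2k\sum_j\langle c_j,\ \mathbb E\bar w-v_j\rangle .$$
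In both cases the Schwarz inequality yields
$$V\le2(BT)^{1/2}. \tag{6.9}$$

*Step 2: using the second visit.* Put $F_j(t)=P_jy_j(t)$. If $\xi_j=1$, then $P_jw(\theta_{j1})=P_jw(\theta_{j2})=0$. Subtracting these equations removes $\bar w$ from (6.7):
$$F_j(\theta_{j1})-F_j(\theta_{j2})=P_j\big(r_j(\theta_{j2})-r_j(\theta_{j1})\big).$$
The left side does not depend on $\xi_j$. Hence (6.8) gives
$$\varepsilon\,\mathbb E\,[F_j(\theta_{j1})-F_j(\theta_{j2})]_j^2\le4T_j .$$
Let $\mu_b=\mathbb E_jF_j(\theta_{jb})$. By (6.5), $\mu_1+\mu_2=0$. Since the two times are independent, the expectation in the last display equals $2\int_0^1[F_j(t)]_j^2\,dt+2[\mu_1]_j^2$. Therefore
$$\int_0^1[F_j(t)]_j^2\,dt\le2T_j/\varepsilon.$$

Define $G_j(t)=F_j(t)+\frac14P_jr_j(t)$. By (6.5), (6.8), Minkowski's inequality and $\sqrt2+\frac14<\frac53$,
$$\max\Big\{\int_0^1\mathbb E\,[G_j(t)]_j^2\,dt,\ \ \frac12\sum_b\mathbb E\,[G_j(\theta_{jb})]_j^2\Big\}\le\frac{25\,T_j}{9\,\varepsilon}. \tag{6.10}$$

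*Step 3: bounding $M_i$.* Fix $i$, and hold $(U_i,U_i')$ fixed throughout this step. Write $\Delta(t)=\nabla_iy(t)$, and let $\tilde\Delta(t)$ be its value at $(\tilde U_j)_{j\ne i}$. Put
$$\varphi(s,t)=[\Delta(s),\Delta(t)]_i=\mathbb E\langle\Delta(s),\tilde\Delta(t)\rangle .$$
A function on the circle exceeds its mean by at most half its total variation. Apply this first to $t\mapsto\varphi(t,t)$, and then to $s\mapsto\varphi(s,t)$, which has mean zero. We obtain
$$M_i\le\frac12\int_0^1\operatorname{TV}_s\varphi(s,t)\,dt+\frac12\operatorname{TV}_t\varphi(t,t). \tag{6.11}$$

The step function $\Delta$ has two kinds of jumps. At the four fixed times contained in $U_i$ and $U_i'$, its jumps are $d_{ib}$ and $-d_{ib}'$, where the prime denotes evaluation with $U_i'$. Put
$$J_i=\sum_b\big([d_{ib}]_i+[d_{ib}']_i\big).$$
At $\theta_{jb}$, with $j\ne i$, the jump is $\nabla_id_{jb}$. This vector lies in the range of $P_j$. Indeed, it is zero if the visit does not take place, and otherwise (2.2) gives $Q_jd_{jb}=-Q_jf$ whatever the value of $U_i$.

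Given $U_j$, averaging over $\tilde U_j$ replaces $y(t)$ by $\frac14y(t)+\frac34y_j(t)=y_j(t)+\frac14r_j(t)$. Since $P_j$ may be inserted in the inner product,
$$\mathbb E\big(\langle\nabla_id_{jb},\tilde\Delta(t)\rangle\,\big|\,U_j\big)=[\nabla_id_{jb},\nabla_iG_j(t)]_{ij}=:a_{ijb}(t). \tag{6.12}$$
This also holds at $t=\theta_{jb}$, which is determined by $U_j$.

The increment of $\varphi(\cdot,t)$ over an arc is the expected sum of the jumps of $\langle\Delta(\cdot),\tilde\Delta(t)\rangle$ in that arc. Summing absolute increments over a partition of the circle and using (6.12), we find
$$\operatorname{TV}_s\varphi(s,t)\le J_iM_i^{1/2}+\sum_{j\ne i}\sum_b\mathbb E_j|a_{ijb}(t)|. \tag{6.13}$$

Now consider $\varphi(t,t)=[\Delta(t)]_i^2$. Its jumps at the four fixed times total at most $2J_iM_i^{1/2}$ in absolute value. At any other time, let $\alpha$ and $\tilde\alpha$ be the jumps of $\Delta$ and $\tilde\Delta$. By left continuity, the jump of $\langle\Delta(t),\tilde\Delta(t)\rangle$ is
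$$\langle\alpha,\tilde\Delta(t)\rangle+\langle\Delta(t),\tilde\alpha\rangle+\langle\alpha,\tilde\alpha\rangle .$$
The first two terms contribute equally in expectation, by exchangeability, and are covered by (6.12). Almost surely, the third occurs at $\theta_{jb}$ only if coordinate $j$ was kept in $\tilde U$. Its conditional mean given $U_j$ is $\frac14[\nabla_id_{jb}]_{ij}^2$. Thus
$$\operatorname{TV}_t\varphi(t,t)\le2J_iM_i^{1/2}+\sum_{j\ne i}\sum_b\mathbb E_j\Big(2|a_{ijb}(\theta_{jb})|+\frac14[\nabla_id_{jb}]_{ij}^2\Big). \tag{6.14}$$

Inserting (6.13) and (6.14) into (6.11) gives
$$M_i\le\frac32J_iM_i^{1/2}+\sum_{j\ne i}\sum_b\mathbb E_j\Big(\frac12\int_0^1|a_{ijb}(t)|\,dt+|a_{ijb}(\theta_{jb})|+\frac18[\nabla_id_{jb}]_{ij}^2\Big). \tag{6.15}$$

*Step 4: bounding $T$ by $V$.* Take expectations in (6.15) and average over $i$. By the Schwarz inequality and (6.6),
$$\frac1k\sum_i\mathbb E\big(J_iM_i^{1/2}\big)\le\frac2k\sum_{i,b}(\mathbb E\|d_{ib}\|^2)^{1/2}\,T_i^{1/2}\le4(VT)^{1/2}.$$

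For the other terms, fix $j$, $b$ and $U_j$, and apply (6.4) to the sum over $i\ne j$. Together with (6.6) and (6.10), this gives
$$\frac1k\sum_{j,b}\sum_{i\ne j}\mathbb E|a_{ijb}(\theta_{jb})|\le\frac4k\sum_{j,b}\big(\mathbb E\|d_{jb}\|^2\big)^{1/2}\big(\mathbb E\,[G_j(\theta_{jb})]_j^2\big)^{1/2}\le\frac{40}3\Big(\frac{VT}{\varepsilon}\Big)^{1/2}.$$
The same final bound holds with $\int_0^1|a_{ijb}(t)|\,dt$ in place of $|a_{ijb}(\theta_{jb})|$. Finally, (6.4) with $Y=Z=d_{jb}$ gives
$$\frac1k\sum_{j,b}\sum_{i\ne j}\mathbb E\,[\nabla_id_{jb}]_{ij}^2\le\frac4k\sum_{j,b}\mathbb E\|d_{jb}\|^2\le8V .$$

Collecting terms and using $\varepsilon\le1$, we obtain
$$T\le26\,(VT/\varepsilon)^{1/2}+V\le\frac T2+\frac{339\,V}{\varepsilon}.$$
Hence $T\le678\,V/\varepsilon$, and (6.9) gives $V\le2712\,B/\varepsilon$. Since $\sigma_f^2\le B$, we conclude that
$$\mathbb E\sigma_W^2=\sigma_f^2+V\le3000\,B/\varepsilon. \qquad ∎$$
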